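# On the convergence and precision of differential corrections along uniformly hyperbolic orbits of a conservative flow

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let an orbit of an autonomous conservative system be observed at the times $0,1,\dots,n$, with small, bounded, independent errors. We fit by least squares the initial state, parameters $b$ of the conservative forces, and coefficients $c$ of non-conservative forces whose true value is zero. We assume that the motion is uniformly hyperbolic apart from its integrals and symmetries, that the orbit is typical for an equilibrium measure, and that conditions of observability, twist and non-degeneracy hold. With probability tending to one, there is then a single least squares solution among the nearby orbits with small residuals. The differential corrections converge to it locally, with a contraction factor bounded independently of $n$. Its errors have exact order $n^{-1}$ for $b$, $n^{-5/2}$ for forces with a secular effect on the integrals, and $n^{-2}$ for the other forces. We find their limit law and show that the usual confidence ellipsoids are asymptotically exact. For bounded collision-free motions of the Newtonian many-body problem, with positions and velocities observed, the same powers bound the formal errors under a non-degenerate invariance principle, without hyperbolicity. An example is worked out.

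## 1.- Introduction.

In the determination of an orbit one has equations of condition

$$F_j(A)=y_j\qquad(j=0,1,\dots,n),\tag{1.1}$$

where $A$ collects the initial state and the unknown constants of the forces, and $y_j$ is the observation made at time $j$. One seeks a minimum of

$$S^2=\sum_j|y_j-F_j(A)|^2\tag{1.2}$$

by the differential corrections

$$A_{k+1}=\Phi(A_k),\qquad \Phi(A)=A+N^{-1}M^T(y-F(A)),\tag{1.3}$$

where $M=DF$ and $N=M^TM$. If the errors have variance $\sigma^2$, the precision of the result is reported by the formal covariance $\sigma^2N^{-1}$.

ZADUNAISKY and PEREYRA (1965) computed the derivative of $\Phi$. At a solution $A^*$ their formula reads

$$D\Phi(A^*)=N^{-1}\sum_j(y_j-F_j)\cdot D^2F_j=I-\tfrac12N^{-1}D^2S^2.\tag{1.4}$$

They bounded its norm by a product of three factors, which measure conditioning, non-linearity and the residuals. On a long chaotic arc the last factor grows like $n$, and the derivatives of $F$ grow exponentially. Two questions remain: whether the process still converges, and how precise its result is.

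WISDOM (1987) suggested that chaos makes the precision of dynamical parameters grow exponentially with the length of the arc. SPOTO and MILANI (2016) found instead power laws in experiments with the standard map, and raised the corresponding question for non-gravitational forces on asteroids. MARÒ and BONANNO (2021) proved that, for hyperbolic maps with a parameter, the longest axis of the formal ellipsoid shrinks more slowly than any exponential. They obtained a power law for affine maps; see also BERTOZZI and BONANNO (2024). These theorems concern maps and formal errors, and they take the existence of a solution for granted. HORBELT and TIMMER (2003) observed decay faster than $n^{-1/2}$ numerically in several systems, among them the Lorenz flow.

In the present paper we answer both questions for uniformly hyperbolic motions of conservative flows, under the hypotheses of 2.2. The answer differs from that for uniformly hyperbolic maps, whose formal errors cannot decay faster than $n^{-1/2}$ (see 4.1). When a parameter is changed, a suitable change of the initial state keeps the new orbit near the old path, but the body runs ahead of its timetable or behind it. A change of energy cancels the mean of this drift. It cannot cancel the fluctuations, which along a chaotic orbit form a Brownian motion. Being of size $\sqrt n$ and seen in $n$ observations, they give a precision $1/n$. A non-conservative force makes the energy itself drift, and this adds one more integration.

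Some ingredients are borrowed. The first-order change of time is classical in the theory of Anosov flows (DE LA LLAVE, MARCO and MORIYÓN, 1986) and is used in least squares shadowing (WANG, HU and BLONIGAN, 2014). Its variance underlies the pressure metric (GUILLARMOU, KNIEPER and LEFEUVRE, 2019). Limit laws of our type occur in linear regression on integrated series (PARK and PHILLIPS, 1988). The independence of the eigenvalues of (1.4) from the choice of unknowns is known (RAMSIN and WEDIN, 1977).

We treat bounded errors and minimize among orbits with small residuals. We assert nothing about Gaussian errors or about the unrestricted minimum; LALLEY (1999) and McGOFF and NOBEL (2016) describe difficulties which arise there. Our convergence statement is local, and we do not estimate the size of the basin.

## 2.- Hypotheses, and some results from ergodic theory.

### 2.1.- The equations of motion.

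Let the torus $\mathbb T^{r-1}$ act freely on a manifold $\mathcal X$; there is no action if $r=1$. For $z=(x,J)\in\mathcal X\times\mathbb R^r$ consider

$$\dot x=V(x,J,b,c),\qquad \dot J=g(x,J,b,c)\,c.\tag{2.1}$$

Here $V$ and the matrix $g$ are $C^\infty$ and invariant under the torus, and the flow is complete. A symmetric Hamiltonian system depending on $b$, with symmetric forces proportional to $c$ added, takes this form near a compact invariant set on which the energy and the $r-1$ momenta are independent. These integrals are then the coordinates $J$.

We put $A=(z(0),b,c)$ and $F_j(A)=h(z(j),b,c)$, where $h$ is a $C^\infty$ vector function. The true values are $J=b=c=0$. We write $\varphi_t$ for the flow with $b=c=0$, $x(t)$ for the true orbit, and $x_j=x(j)$.

The observations are $y_j=h(x_j,0,0,0)+e_j$. The $e_j$ are independent, identically distributed and independent of the orbit. They have mean zero and covariance $\sigma^2I$ with $\sigma>0$, and $|e_j|\le\varepsilon\le1$.

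### 2.2.- Hypotheses.

Let $Y(x):\mathbb R^r\to T_x\mathcal X$ have as columns $V(x,0,0,0)$ and the generators of the torus.

**(H1) Hyperbolicity.** There is a compact set $\Lambda\subset\mathcal X$, invariant under the flow and the torus, on which $Y$ is injective and there is an invariant Hölder splitting

$$T_x\mathcal X=E^s_x\oplus E^u_x\oplus Y(x)\mathbb R^r.$$

The flow contracts $E^s$ and expands $E^u$ exponentially. The image $\Lambda_0$ of $\Lambda$ modulo the torus is a hyperbolic basic set, other than a single closed orbit. The point $x_0$ has law $\mu$, the torus-invariant lift of the equilibrium measure of a Hölder potential on $\Lambda_0$, and $\varphi_1$ is ergodic for $\mu$.

**(H2) Observability.** There are a compact neighbourhood $\mathcal K$ of $\Lambda\times\{0\}$ and an integer $\ell$ such that, for $z\in\Lambda\times\{0\}$ and $z'\in\mathcal K$,

$$\operatorname{dist}(z,z')\le C\sum_{j=0}^{\ell}|h(\varphi_jz,0,0)-h(\varphi_jz',0,0)|.$$

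Define $\pi_x:T_x\mathcal X\to\mathbb R^r$ by $\pi Y=I$ and $\pi=0$ on $E^s\oplus E^u$. At $J=b=c=0$ the matrices

$$\beta=\pi\,\partial_JV,\qquad \omega=\pi\,\partial_bV,\qquad g$$

are Hölder functions on $\Lambda_0$. A bar denotes the mean for $\mu$. Inside a time integral these functions are evaluated at $x(t)$.

**(H3) Twist.** The matrix $\bar\beta$ is invertible.

**(H4) Non-degeneracy.** If $\oint(\beta J+\omega b)\,dt=0$ on every closed orbit of $\Lambda_0$, then $b=0$. If $\oint gc\,dt=0$ on every such orbit, then $c=0$.

The first condition in (H4) says that a change of $b$ alters the period or the rotation of some closed orbit, to first order, whatever change of the integrals accompanies it. The second says that each force changes the integrals around some closed orbit.

We split $c=c'+c''$, with $c''\in\ker\bar g$ and $c'$ orthogonal to $\ker\bar g$. Thus $c'$ is the part with a secular effect. We also put

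$$\tilde\omega=\omega-\beta\bar\beta^{-1}\bar\omega,\qquad \nu=\bar\beta J+\bar\omega b,$$

so that $\beta J+\omega b=\beta\bar\beta^{-1}\nu+\tilde\omega b$ and $\tilde\omega$ has mean zero.

### 2.3.- Two known results.

1) *Invariance principle* (MELBOURNE and NICOL, 2009, Corollary 1.4). Let $f$ be a vector Hölder function on $\Lambda_0$ with mean zero. On a suitable probability space there are a Brownian motion $W$, possibly degenerate, and $\gamma>0$ such that almost surely

$$\int_0^tf=W(t)+O(t^{1/2-\gamma}).$$

2) *Degenerate case* (LIVŠIC, 1972; RATNER, 1973; PARRY and POLLICOTT, 1990). For a real $f$ as above, three properties are equivalent: $W$ has variance zero; $f$ integrates to zero on every closed orbit; the time integrals of $f$ are uniformly bounded.

We apply 1) to $(\beta-\bar\beta,\tilde\omega,g-\bar g)$ and call the Brownian motion $W=(W_0,W_1,W_2)$. For $0\le t\le1$ and $\xi=(\xi_1,\dots,\xi_5)$, with $\xi_4\perp\ker\bar g$ and $\xi_5\in\ker\bar g$, define

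$$U(t)\xi=\xi_1+t\xi_2+W_1(t)\xi_3+\tfrac12t^2\bar\beta\bar g\,\xi_4+\bar\beta\int_0^tW_2(s)\xi_5\,ds.\tag{2.2}$$

Let $k=D_xh\,Y$ at $J=b=c=0$, and put

$$K=\int k^Tk\,d\mu,\qquad \mathcal G=\int_0^1U^TKU\,dt.\tag{2.3}$$

### 2.4.- Lemma.

*The matrix $K$ is positive definite. For any fixed non-degenerate interval $I\subset[0,1]$, the matrix $\int_IU^TU\,dt$ is almost surely positive definite. Hence so is $\mathcal G$.*

*Proof.* If $K\theta=0$, then $k\theta=0$ on the support of $\mu$. Since $D\varphi_jY=Y$, a displacement along $Y\theta$ changes no observation to first order. By (H2), $\theta=0$.

By (H4) and 2.3, the matrix $\mathbb E\,W_1(1)^TW_1(1)$ is positive definite, and $\mathbb E\,W_2(1)^TW_2(1)$ is positive definite on $\ker\bar g$. Almost surely, the dyadic quadratic variations on $I$ of $W_1\xi_3$ and $W_2\xi_5$ are therefore positive for all $\xi_3\ne0$ and $\xi_5\ne0$ simultaneously.

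Suppose $U\xi=0$ on $I$. All terms of (2.2) except the third are $C^1$, so $\xi_3=0$. Differentiating once and using (H3), we get $\xi_5=0$. What remains is a polynomial, whose coefficients must vanish. ∎

### 2.5.- Lemma.

*Let $\mathcal V_n$ be a set of vectors $v=(v_0,\dots,v_n)$ which depends only on the true orbit. Suppose it is the image, under a map with Lipschitz constant $n^{O(1)}$, of a set of diameter $n^{O(1)}$ in a space of fixed dimension. Then, with probability tending to one,*

$$|e\cdot v|\le|v|\log n+1/n\qquad\text{for all }v\in\mathcal V_n.$$

*Proof.* The set has an $n^{-2}$-net with $n^{O(1)}$ points. At each of them, Hoeffding's inequality bounds the probability of $|e\cdot v|>|v|\log n$ by $2\exp(-\tfrac12\log^2n)$. Passing to the nearest point of the net costs at most $(|e|+\log n)n^{-2}\le1/n$ for large $n$. ∎

## 3.- Convergence and precision of the process.

Given $\rho>0$, call $A$ *admissible* if $|b|+|c|\le\rho$ and, for $0\le j\le n$,

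$$z(j)\in\mathcal K,\qquad |y_j-F_j(A)|\le\rho.$$

Thus we need a first approximation of the parameters whose accuracy does not depend on $n$.

### 3.1.- Theorem.

*Assume (H1)–(H4). There are $\rho_0>0$, a constant $C$, and for each $\rho\le\rho_0$ a number $\varepsilon_0>0$, such that the following holds for fixed $\varepsilon\le\varepsilon_0$ as $n\to\infty$.*

*i) With probability tending to one, $S^2$ has exactly one minimum point $A^*$ in the admissible set. It is interior, $N(A^*)$ is invertible, and in the norm defined by $N(A^*)$,*

$$\|D\Phi(A^*)\|\le C\varepsilon\le\tfrac12.\tag{3.1}$$

*Hence (1.3) converges to $A^*$ from all sufficiently close starting points.*

*ii) Let $\Gamma_n$ be the $(b,c)$ block of $\sigma^2N(A^*)^{-1}$, and put $\mathcal S_n(b,c)=(nb,\ n^{5/2}c',\ n^2c'')$. Let $\mathcal C$ be the $(\xi_3,\xi_4,\xi_5)$ block of $\mathcal G^{-1}$, and let $\mathcal N$ be a standard normal vector independent of $W$. Then, in law,*

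$$\big(\mathcal S_n(b^*,c^*),\ \mathcal S_n\Gamma_n\mathcal S_n^T\big)\longrightarrow\big(\sigma\,\mathcal C^{1/2}\mathcal N,\ \sigma^2\mathcal C\big).\tag{3.2}$$

*In particular, $(b^*,c^*)^T\Gamma_n^{-1}(b^*,c^*)$ tends in law to $\chi^2$ with $\dim b+\dim c$ degrees of freedom.*

The rest of this section proves the theorem. Constants $C$ do not depend on $n$, $\rho$, $\varepsilon$ or the orbit. We write $u\lesssim v$ when $u$ is at most $v$ times a fixed power of $\log n$, for large $n$.

### 3.2.- Coordinates along the orbit.

Let $d_j$ be the difference between $F_j(A)$ and its true value. Suppose that all $z(j)$ lie in $\mathcal K$ and $|b|+|c|\le1$. By (H2) and the smoothness of the flow over bounded times,

$$\operatorname{dist}(z(j),(x_j,0))\le C\Big(\sum_{|l-j|\le\ell}|d_l|+|b|+|c|\Big).\tag{3.3}$$

Let $\Psi_\theta$, for $\theta\in\mathbb R^r$, be the flow of (2.1) for the time given by the first component of $\theta$, followed by the rotation given by the others. Near $(x_j,0)$ we use the coordinates

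$$z=\Psi_\theta(\exp_{x_j}w,\ J),\qquad w\in E^s_{x_j}\oplus E^u_{x_j}.$$

By compactness, these charts have uniform size and uniformly bounded derivatives of each order. Since $\Psi_\theta$ commutes with the flow, the coordinates $(w_j,J_j,\theta_j)$ of $z(j)$ satisfy

$$w_{j+1}=f_j,\qquad J_{j+1}=J_j+Q_j\,c,\qquad \theta_{j+1}=\theta_j+\tau_j.\tag{3.4}$$

Here $f_j,Q_j,\tau_j$ are uniformly smooth functions of $(w_j,J_j,b,c)$, and **do not depend on $\theta_j$**. At the origin $f_j=0$ and $\tau_j=0$. The variational equations and the invariance of $\pi$ give there

$$\partial_wf_j=D\varphi_1,\quad \partial_w\tau_j=0,\quad \partial_J\tau_j=\int_j^{j+1}\!\beta,\quad \partial_b\tau_j=\int_j^{j+1}\!\omega,\quad Q_j=\int_j^{j+1}\!g.\tag{3.5}$$

If $\varepsilon\le\rho$, the true orbit is admissible, and every admissible orbit has $|d_j|\le2\rho$. By (3.3), all coordinates of an admissible orbit are then at most $C_0\rho$. We call *close* any orbit with this last property and with $|b|+|c|\le\rho$. The set of close orbits does not depend on the errors.

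Consider the linear problem $w_{j+1}=D\varphi_1w_j+u_j$ on an interval $[i_0,i_1]$, with $w^s_{i_0}$ and $w^u_{i_1}$ given. Summing the stable part forwards and the unstable part backwards, we obtain a unique solution, and for some $\lambda_0<1$,

$$|w_j|\le C\Big(\lambda_0^{j-i_0}|w^s_{i_0}|+\lambda_0^{i_1-j}|w^u_{i_1}|+\sum_l\lambda_0^{|j-l|}|u_l|\Big).\tag{3.6}$$

Fix $\lambda\in(\lambda_0,1)$. The operator $u\mapsto w$ is then uniformly bounded in every norm $\max|u_j|/\psi_j$ whose weights satisfy $\psi_l\le\lambda^{-|j-l|}\psi_j$.

### 3.3.- The drift of the phase.

By (3.5), the principal part of the change of $\theta$ between the times $i$ and $t$ is

$$\Theta_{i,t}(J,b,c)=\int_i^t\Big[\beta(s)\Big(J+\Big(\int_i^sg\Big)c\Big)+\omega(s)b\Big]ds.$$

For a window $[i,i+m]$ define the matrix $U_{i,m}(t)$, $0\le t\le1$, by

$$U_{i,m}(t)v=\theta+\Theta_{i,i+mt}(J,b,c),\qquad v=(\theta,\ m\nu,\ m^{1/2}b,\ m^2c',\ m^{3/2}c'').\tag{3.7}$$

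Write $\langle\cdot\rangle$ for the root mean square over $j=i,\dots,i+m-1$. Call the window *good* if $\langle U_{i,m}(\tfrac{j-i}m)v\rangle\ge\kappa|v|$ for all $v$. Put $m_n=\lfloor n/\log^3n\rfloor$.

**Lemma.** *The process $U_n=U_{0,n}$ converges in law to $U$ in the uniform topology, and almost surely $\sup|U_n|\le\log n$ for large $n$. There are constants $\kappa>0$ and $m_0$ with the following property. Almost surely, for all large $n$, every length $m\in[m_0,m_n]$ has a good window with $m\le i\le n-2m$.*

*Proof.* Let $U^{i,m}$ be (2.2) formed with the Brownian motion $m^{-1/2}(W(i+mt)-W(i))$. We claim that almost surely, as $m\to\infty$,

$$\sup_{i\le m\log^2m}\ \sup_t|U_{i,m}(t)-U^{i,m}(t)|\to0.\tag{3.8}$$

In this range of times, the error in 2.3 is $o(m^{1/2})$, and all integrals of centred functions are at most $m^{1/2+o(1)}$. This settles the first three columns.

For the other two, write $\int_i^sg=(s-i)\bar g+G(s)$. Integration by parts gives

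$$\int(\beta-\bar\beta)(s-i)\,ds=O(m^{3/2+o(1)}),$$

and $\int\beta G$ has the same bound. This settles the fourth column.

For the fifth we need $\int(\beta-\bar\beta)G=o(m^{3/2})$. Cut the interval into blocks of length at most $m^{3/4}$, at most $m^{1/4}+1$ in number. On each block the oscillation of $G$ is $o(m^{1/2})$, by 2.3 and the modulus of continuity of Brownian motion. Replacing $G$ by a constant on each block therefore costs $o(m^{3/2})$. The remaining sum is $O(m^{1/4}m^{1+o(1)})$. This proves (3.8). Taking $i=0$ and using the law of the iterated logarithm, we get the assertions about $U_n$.

By Lemma 2.4, choose $\kappa$ so that $\int_0^1U^TU\ge4\kappa^2I$ with probability at least $1/2$. Over a step of length $1/m$, the matrix $U_{i,m}$ changes by $O(m^{-1/2})$. By (3.8), for large $m$ a window in the stated range is therefore good whenever $U^{i,m}$ satisfies this inequality.

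For $i=m,2m,\dots,\lfloor\log^2m\rfloor m$ the processes $U^{i,m}$ are independent. The probability that all of them fail is at most $2^{-\lfloor\log^2m\rfloor}$, which is summable in $m$. Hence almost surely every large $m$ has a good window with $m\le i\le m\log^2m$.

Finally, the window $[0,m]$ is good with probability at least $1/4$ for all $m$ beyond a constant $m_0$. By ergodicity of $\varphi_1$, each such length almost surely has a good window with $i\ge m$. This covers the finitely many lengths not yet treated. ∎

### 3.4.- A first bound for the parameters.

**Lemma.** *If $\rho$ is small enough, then almost surely, for large $n$, every close orbit satisfies*

$$|J_0|+|b|+n|c|\lesssim n^{-1/2}.\tag{3.9}$$

*Moreover, on a good window of length $m=m_n$ supplied by 3.3, the vector $v$ of (3.7) formed from $(\theta_i,J_i,b,c)$ satisfies*

$$|v|\le C(\langle\theta_j\rangle+1/m).\tag{3.10}$$

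*Proof.* Take a good window supplied by 3.3, of any length $m$, and put $R=|J_i|+|b|+m|c|$. On $[i-m,i+2m]$ we have

$$|J_j|\le CR,\qquad |f_j-D\varphi_1w_j|\le C(\rho|w_j|+R).$$

Apply (3.6) on this interval with the weights $\lambda^{j-i+m}+\lambda^{i+2m-j}+R$. For small $\rho$ the term $\rho|w_j|$ is absorbed, and we obtain $|w_j|\le C(\lambda^m+R)$ on $[i,i+m]$.

On this window, (3.4) and (3.5) now give

$$J_j=J_i+\Big(\int_i^jg\Big)c+O(R\lambda^m+R^2),$$

$$\tau_j=\int_j^{j+1}(\beta J_j+\omega b)+O(|c|+\lambda^{2m}+R^2).$$

Summing, we find

$$\theta_j=\theta_i+\Theta_{i,j}(J_i,b,c)+O(R+mR^2+1/m).\tag{3.11}$$

Put $s_m=m^{1/2}|b|+m^{3/2}|c|$, so that $s_m\le C|v|$. Let $\nu=\bar\beta J_i+\bar\omega b$. By (H3), $R\le C(|\nu|+m^{-1/2}s_m)$. Since $|\nu|\le C\rho$, it follows that

$$R\le Cm^{-1/2}|v|,\qquad mR^2\le C(\rho|v|+s_m^2).$$

The window is good, so (3.11) yields, for large $m$ and small $\rho$,

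$$s_m+|v|\le C_1\big(\langle\theta_j\rangle+s_m^2+1/m\big),\tag{3.12}$$

with a constant $C_1$ independent of $m$ and $\rho$.

Put $\delta=1/(2C_1)$. If $s_m\le\delta$, the quadratic term is absorbed. This gives (3.10) for that $m$, and also

$$s_m\le2C_1(C_0\rho+1/m).$$

Increase $m_0$, and then decrease $\rho$, so that the right side is at most $\delta/3$ for $m\ge m_0$, and so that $m_0^{3/2}\rho\le\delta$. Then $s_{m_0}\le\delta$. Since $s_{m+1}\le3s_m$, induction gives $s_m\le\delta$ for every $m\le m_n$ with $m\ge m_0$.

At $m=m_n$ we obtain (3.10), and in particular $|v|\le C$. Thus $|b|\lesssim n^{-1/2}$, $|c|\lesssim n^{-3/2}$ and $|J_i|\lesssim n^{-1/2}$. Finally $|J_0-J_i|\le Cn|c|$. ∎

### 3.5.- New unknowns.

Put

$$\eta=(w_0^s,w_n^u),\qquad a=(J_0,b,nc),\qquad \psi_j=\lambda^j+\lambda^{n-j}+1/n.$$

Note that $\sum\psi_j\le C$. With $j_0=\lfloor n/2\rfloor$, define $\theta_*=\theta_{j_0}-\Theta_{0,j_0}(J_0,b,c)$. Below, "derivatives" means derivatives up to any fixed order.

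**Lemma.** *There is $\rho_1>0$, independent of $n$, such that for $|\eta|,|a|\le\rho_1$ the first two equations (3.4) have a unique solution in a fixed small ball of the maximum norm. This solution is smooth in $(\eta,a)$, and:*

*1) The derivatives of $(w_j,J_j)$ are $O(1)$. Those containing $\partial_\eta$ are $O(\psi_j)$.*

*2) The third equation gives*

$$\theta_j=\theta_*+\Theta_{0,j}(J_0,b,c)+T_j(\eta,a),\qquad T_j(0,0)=0.\tag{3.13}$$

*Here $T_j(\eta,0)$ and its derivatives in $\eta$ are $O(\psi_j)$. Derivatives of $T_j$ with exactly one $\partial_a$ are $O(1+n|a|)$, and those with more are $O(n)$.*

*Proof.* Write the equation for $w$ in the integral form which led to (3.6), with $u_j=f_j-D\varphi_1w_j$. Write the equation for $J$ as

$$J_j=J_0+\Big(\frac1n\sum_{l<j}Q_l\Big)(nc).$$

This is a fixed point equation for $(w,J)$, uniformly smooth in the maximum norm. The averaging operator in it is bounded both in that norm and in the norm with weights $\psi_j$, since $\frac1n\sum\psi_l\le C\psi_j$.

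At the origin, the derivative of the right side with respect to $(w,J)$ has a single non-zero block, from $J$ to $w$. The identity minus this derivative is therefore uniformly invertible in both norms, and it remains so nearby. The implicit function theorem gives existence, uniqueness and the bounds $O(1)$.

Each derivative containing $\partial_\eta$ solves the same linear system. Its source consists of a boundary term $O(\psi_j)$ and of the above operators applied to products, each having as a factor a lower derivative containing $\partial_\eta$. Induction in the weighted norm proves 1).

For 2), put $t_l=\tau_l-(\Theta_{0,l+1}-\Theta_{0,l})$. Then $T_j$ is the signed sum of the $t_l$ between $j_0$ and $j$. By 1), all derivatives of $t_l$ are bounded, and those containing $\partial_\eta$ are $O(\psi_l)$. By (3.5), $\partial_at_l(0,0)=O(1/n)$. Hence $\partial_at_l=O(\psi_l+|a|)$, and summation gives the last two bounds.

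When $a=0$ we have $J_l=0$, and $\tau_l$ vanishes to second order in $w_l$. So $t_l(\eta,0)$ and its derivatives in $\eta$ are $O(\psi_l^2)$. The sum of $\psi_l^2$ between $j_0$ and $j$ is $O(\psi_j)$. ∎

We shall decrease $\rho_1$ in 3.7, independently of $\rho$ and $\varepsilon$, and we take $\rho_0$ small compared with $\rho_1$. By (3.9), the lemma then describes all close orbits.

With $\nu=\bar\beta J_0+\bar\omega b$, introduce

$$\xi=(n^{1/2}\theta_*,\ n^{3/2}\nu,\ nb,\ n^{5/2}c',\ n^2c''),\qquad \zeta=(\eta,\xi).$$

The vector $a$ is linear in $\xi$, with $|a|\le C|\xi|/n$, and (3.13) becomes

$$\theta_j=n^{-1/2}U_n(j/n)\,\xi+T_j.\tag{3.14}$$

As long as the orbit stays in the charts, $A$ and $\zeta$ are smooth functions of each other. The true orbit is $\zeta=0$.

### 3.6.- A second bound.

**Lemma.** *With probability tending to one, every close orbit with $S^2\le S^2(0)$ satisfies $|\xi|\lesssim1$.*

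*Proof.* By 3.5, the vectors $d=(d_j)$ of the close orbits form a family to which Lemma 2.5 applies. The inequality $S^2\le S^2(0)$ means $|d|^2\le2e\cdot d$. Therefore $|d|\le3\log n$.

By (3.3) and (3.9), the root mean square of $\theta_j$ is $\lesssim n^{-1/2}$ on every window of length at least $m_n$. Then (3.10) gives

$$|b|+|J_i|\lesssim n^{-1},\qquad |c|\lesssim n^{-2},$$

and hence $|a|\lesssim1/n$.

For $n/4\le j\le3n/4$, Lemma 3.5 now gives $|T_j|\lesssim1/n$. By (3.14), the root mean square of $U_n(j/n)\xi$ over this range is $\lesssim1$. By 2.4 and 3.3, with probability tending to one that root mean square is at least $|\xi|/\log n$, for all $\xi$. ∎

Thus we may work in the convex set

$$\mathcal B=\{|\eta|\le\rho_1,\ |\xi|\le(\log n)^{C_2}\},$$

for a fixed $C_2\ge1$. For small $\rho_1$ and large $n$, all its points represent orbits lying in the charts and in $\mathcal K$.

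### 3.7.- Separation of the sum of squares.

On $\mathcal B$, Lemma 3.5 and (3.14) give three kinds of bounds for the derivatives of $(w_j,J_j,\theta_j,b,c)$:

- derivatives in $\eta$ alone are $\lesssim\psi_j$;
- the first derivative in $\xi$ is $\lesssim n^{-1/2}$;
- derivatives containing $\partial_\xi$ and at least one more differentiation are $\lesssim1/n$.

Now $d_j$ is a uniformly smooth function of these quantities. By the chain rule, its derivatives of the third kind are $\lesssim n^{-1/2}\psi_j+1/n$.

Put $B_j(\eta)=d_j(\eta,0)$ and $L_j=\partial_\xi d_j(0,0)$, and write

$$d_j=B_j(\eta)+L_j\xi+\mathcal R_j(\zeta).$$

The function $B_j$ vanishes at $0$, and its derivatives are $O(\psi_j)$. By (3.14),

$$L_j=n^{-1/2}k(x_j)U_n(j/n)+O(1/n).\tag{3.15}$$

Further,

$$\mathcal R_j=\int_0^1[\partial_\xi d_j(\eta,t\xi)-\partial_\xi d_j(0,0)]\,\xi\,dt.$$

So $\mathcal R_j$ and its derivatives up to order three are $\lesssim n^{-1/2}\psi_j+1/n$. The Euclidean norm of each of the corresponding vectors is $\lesssim n^{-1/2}$.

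Expanding $|e-d|^2$, we obtain

$$S^2=|e-B(\eta)|^2+\big(|L\xi|^2-2e\cdot L\xi\big)+\mathcal E,\tag{3.16}$$

$$\mathcal E=2B\cdot L\xi+2(B+L\xi)\cdot\mathcal R+|\mathcal R|^2-2e\cdot\mathcal R.$$

With probability tending to one, $\mathcal E$ and its first two derivatives are $\lesssim n^{-1/2}$ throughout $\mathcal B$. For the first term this follows from $\sum\psi_j\le C$, and for the next two from the Cauchy–Schwarz inequality. For the last it follows from Lemma 2.5, applied to $\mathcal R$ and its first two derivatives.

The same estimates show that the normal matrix in the unknowns $\zeta$ is

$$N=\operatorname{diag}(DB^TDB,\ L^TL)+N',\qquad \|N'\|\lesssim n^{-1/2}.\tag{3.17}$$

We examine the two blocks.

*The block $\eta$.* Inequality (3.3) at $j=0$ and $j=n$, with $b=c=0$, gives $|\eta|\le C|B(\eta)|$. Hence $DB^TDB\ge C^{-1}I$ at $\eta=0$, and also for $|\eta|\le\rho_1$ if $\rho_1$ is small. Moreover,

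$$\tfrac12D^2|e-B|^2=DB^TDB-\sum_j(e_j-B_j)\cdot D^2B_j,\tag{3.18}$$

and the last sum is $O(\varepsilon+|\eta|)$. For small $\rho_1$ and $\varepsilon$, the function $|e-B|^2$ is therefore uniformly convex. Its gradient at $0$ is $O(\varepsilon)$, so its minimum point satisfies $|\eta^\circ|\le C\varepsilon$.

*The block $\xi$.* Divide $[0,1]$ into a fixed number of intervals and apply the ergodic theorem to $k^Tk$ on each. Then refine the division, using the tightness of $U_n$. By (3.15), this gives

$$L^TL-\int_0^1U_n^TKU_n\,dt\to0$$

in probability. Thus $L^TL\to\mathcal G$ in law. In particular, $L^TL\ge I/\log n$ with probability tending to one.

The second term of (3.16) has its minimum at $\xi^\circ=(L^TL)^{-1}L^Te$. Conditionally on the orbit, $L^Te$ is a sum of independent centred terms, with covariance $\sigma^2L^TL$, and $\max|L_j|\lesssim n^{-1/2}$. Lindeberg's theorem gives

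$$(\xi^\circ,\ L^TL)\longrightarrow(\sigma\mathcal G^{-1/2}\mathcal N',\ \mathcal G)\tag{3.19}$$

in law, where $\mathcal N'$ is standard normal and independent of $\mathcal G$.

### 3.8.- End of the proof.

We work on an event of probability tending to one. By 3.7, the Hessian of $S^2$ on $\mathcal B$ is at least $I/\log n$, and $\zeta^\circ=(\eta^\circ,\xi^\circ)$ lies in $\mathcal B$. Let $\zeta^*$ be the unique minimum point of $S^2$ on $\mathcal B$. The inequality $S^2(\zeta^*)\le S^2(\zeta^\circ)$, together with (3.16), gives

$$|\zeta^*-\zeta^\circ|^2\lesssim n^{-1/2}.\tag{3.20}$$

So $\zeta^*$ is interior to $\mathcal B$, and $|\eta^*|\le C\varepsilon$. Its residuals are at most $C\varepsilon$, and so is its distance from the true orbit at each observation. If $\varepsilon_0$ is small compared with $\rho$, it is an interior point of the admissible set.

Any admissible orbit with $S^2\le S^2(\zeta^*)$ has $S^2\le S^2(0)$. It lies in $\mathcal B$ by 3.6, and therefore equals $\zeta^*$. This proves existence and uniqueness of $A^*$. The matrix $N$ is invertible by (3.17).

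By (1.4),

$$\|D\Phi(A^*)\|=\sup_{v\ne0}\frac{|v^T(N-\frac12D^2S^2)v|}{v^TNv}.$$

At a critical point both matrices transform as quadratic forms, so we may compute this quotient in the unknowns $\zeta$. By (3.16)–(3.18), the numerator is at most $C\varepsilon|v_\eta|^2+n^{-1/3}|v|^2$. The denominator is at least $C^{-1}(|v_\eta|^2+|v_\xi|^2/\log n)$. This proves (3.1). By continuity, $\Phi$ is a contraction on a ball around $A^*$.

The $(b,c)$ block of $N^{-1}$ does not depend on how the other unknowns are chosen. Since $\mathcal S_n(b,c)=(\xi_3,\xi_4,\xi_5)$, formula (3.2) follows from (3.17), (3.19) and (3.20). ∎

## 4.- Practical application.

### 4.1.- Sharpness.

The three orders cannot be improved by another method of reduction. Suppose that the errors have a density whose square root belongs to the Sobolev space $H^1$. Fix any $\xi$, and compare the true orbit with the orbit $\zeta=(0,\xi)$.

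By 3.7, $\max|d_j|\to0$ and $\sum|d_j|^2$ is bounded in probability. Given the true orbit, the Hellinger affinity of the two laws of the observations is at least $\exp(-C\sum|d_j|^2)$. The two orbits therefore cannot be told apart with error probability tending to zero. Their parameters differ by $\mathcal S_n^{-1}(\xi_3,\xi_4,\xi_5)$. So no estimator has errors of smaller order at both.

The condition on $b$ in (H4) is also necessary. Suppose it fails for a pair $(J,b)$ with $b\ne0$. By 2.3, the integrals $\int_0^t(\beta J+\omega b)$ are bounded. By (3.5) and (3.6), the variational equations then have a bounded solution with this $b$. The quadratic form of the normal matrix along the true orbit is $O(n)$ on that solution, so the formal error in this direction is at least $C^{-1}n^{-1/2}$.

For a uniformly hyperbolic map there is no phase, and (3.6) supplies a bounded solution for every parameter. This is why such maps do not show the gain.

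### 4.2.- The Newtonian problem.

For mutually gravitating bodies, the similarity of the equations yields a phase without any use of hyperbolicity. Let

$$H=\tfrac12\,p\cdot m^{-1}p+P(q),\qquad \dot q=m^{-1}p,\qquad \dot p=-\nabla P+Z(q,p)\,c.$$

Here $m$ is the mass matrix, $P$ is the Newtonian potential, and $Z$ is smooth. The masses depend smoothly on $b$, and the true values are $b=c=0$. Put $H_b=\partial_bH$ at fixed $(q,p)$, and $g=\dot q^TZ$.

**Theorem.** *Let the true orbit be random and remain in a fixed compact set without collisions. Let all positions and velocities be observed. Suppose that, for constants $\bar H_b$ and $\bar g$, the process*

$$n^{-1/2}\int_0^{nt}(H_b-\bar H_b,\ g-\bar g)\,ds\qquad(0\le t\le1)$$

*converges in law, in the uniform topology, to a Brownian motion. Suppose that its first part is non-degenerate, and that its second part is non-degenerate on $\ker\bar g$.*

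*Then the formal standard errors of $b$, $c'$ and $c''$, computed along the true orbit with the initial state also unknown, are $O(n^{-1})$, $O(n^{-5/2})$ and $O(n^{-2})$ in probability.*

*Proof.* Let $(\delta q,\delta p)$ solve the variational equations for increments $b,c$. The variation of the energy,

$$J=\nabla P\cdot\delta q+\dot q\cdot\delta p+H_bb,$$

satisfies $\dot J=gc$. Put $\theta=p\cdot\delta q+2q\cdot\delta p$. Homogeneity gives $D^2P\,q=-2\nabla P$ and $q\cdot\nabla P_b=-P_b$, where $P_b=\partial_bP$. Hence

$$\frac d{dt}(p\cdot\delta q)=-\nabla P\cdot\delta q+\dot q\cdot\delta p+2(H_b-P_b)b,$$

$$\frac d{dt}(q\cdot\delta p)=\dot q\cdot\delta p+2\nabla P\cdot\delta q+P_bb+q\cdot Zc.$$

It follows that

$$\dot\theta=3J-H_bb+2q\cdot Zc.\tag{4.1}$$

This is the drift of 3.3 with $r=1$, $\beta=3$ and $\omega=-H_b$, apart from its last term. Define $\xi$ as in 3.5, with $\theta_*=\theta(0)$. Then

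$$\theta(j)=n^{-1/2}U_n(j/n)\xi+O(n|c|).$$

Also $|\theta(j)|\le C(|\delta q(j)|+|\delta\dot q(j)|+|b|)$. The quadratic form of $N$ is therefore at least

$$\frac1{Cn}\sum_j|U_n(j/n)\xi|^2-C(n|b|^2+n^3|c|^2).$$

The subtracted term is $O(|\xi|^2/n)$. Since $\beta$ is constant, the assumed convergence implies $U_n\to U$ in law. The proof of Lemma 2.4 shows that $\int_0^1U^TU$ is almost surely positive definite. Hence the formal covariance of $\xi$ is bounded in probability. ∎

The hypothesis excludes a common factor in all the masses. For that parameter, $H_b=5H-3\,d(q\cdot p)/dt$, so the Brownian motion vanishes. One should take ratios of masses for $b$.

In conclusion:

Under (H1)–(H4), the convergence factor of the process is bounded by a multiple of the size of a single error of observation, however long the arc. The powers of $n$ in the precision do not depend on the Lyapunov exponents. They count how many times the effect of an unknown is integrated before it reaches the phase, and whether that effect has a mean or only fluctuates.

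In the fluctuating cases the scaled formal covariance has a random limit. Two long arcs of the same system then give different precisions, and the normal matrix of each arc reports its own precision correctly.

## 5.- Example.

Let a particle move with unit speed on a compact manifold without boundary, of negative curvature and of injectivity radius greater than $1$. Only its position is observed, through an isometric embedding $h$. We fit the equation

$$\frac{D\dot q}{dt}=-\sum_ib_i\nabla P_i(q)-c_0\,\dot q+\sum_{i\ge1}c_iZ_i(q),$$

whose true coefficients are zero. Assume that the smooth potentials $P_i$ are linearly independent modulo constants, and the smooth fields $Z_i$ modulo gradients.

Take $r=1$, let $x=(q,u)$ be the position and unit direction, and put

$$J=\tfrac12|\dot q|^2+\sum b_iP_i-\tfrac12.$$

The equations may be altered far from $J=0$ to make the flow complete.

The geodesic flow is Anosov and mixing for the Liouville measure, which is an equilibrium measure. So (H1) holds with $\Lambda$ the whole unit tangent bundle. Two consecutive positions determine the velocity, which gives (H2) with $\ell=1$.

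The form $\pi$ is the contact form, so $\pi V$ is the speed $(1+2J-2\sum b_iP_i)^{1/2}$. Consequently

$$\beta=1,\qquad \omega_i=-P_i,\qquad g_0=-1,\qquad g_i=\langle Z_i,u\rangle,\qquad K=1.$$

Thus (H3) holds. The means of $g_i$ for $i\ge1$ vanish by the symmetry $u\mapsto-u$, so $c'$ is the coefficient of friction $c_0$.

On such a manifold, a smooth function with zero integral over every closed geodesic vanishes, and a smooth 1-form with this property is exact (CROKE and SHARAFUTDINOV, 1998). The first fact gives the condition on $b$ in (H4). For the condition on $c$, reversing a geodesic shows that $c_0=0$, and then the second fact applies.

Theorem 3.1 therefore holds for an initial point drawn from the Liouville measure, with any finite number of these unknowns fitted together.

The table gives the limit laws when a single coefficient is fitted along with the initial state. Here $W$ is a standard Brownian motion, and $s^2>0$ is the asymptotic variance of the time integral of $P_i$ or $g_i$. We write $\|f\|_*$ for the distance in $L^2(0,1)$ from $f$ to the affine functions, so that $\|t^2/2\|_*^2=1/720$.

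| Unknown | Scaled error | Limit law |
|---|---|---|
| Potential $P_i$ | $n\,b_i^*$ | $\sigma\mathcal N/(s\Vert W\Vert_*)$ |
| Force $Z_i$ | $n^2c_i^*$ | $\sigma\mathcal N/(s\Vert\int_0^tW\Vert_*)$ |
| Friction | $n^{5/2}c_0^*$ | $\sqrt{720}\,\sigma\mathcal N$ |
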